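# The Worst-Case Type-I Error of the Multi-Kernel Martingale Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-kernel martingale MMD (mmMMD) test of Chatterjee and Ramdas combines $r$ kernels and uses a $\chi^2_r$ critical value. We determine its worst-case Type-I error when $r$ grows with the sample size $n$. Over kernel families with a well-conditioned span, if $r\to\infty$ and $r/\log n\to c<\infty$, the worst-case error at nominal level $\alpha$ converges to $1-\Phi(z_{1-\alpha}-c)$. Gaussian kernels with arbitrary distinct bandwidths attain this limit on a discrete distribution on the line. Without the conditioning assumption, no growth of $r$ is safe: for every $r_n\to\infty$ with $r_n\le\log n$, there is a fixed discrete distribution on which the Type-I error has limit superior one. For large fixed $r$ and distributions varying with $n$, the error can be near one although every single-kernel test is asymptotically exact.

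## 1. Introduction

Suppose $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ are independent, and we wish to decide between
$$\boldsymbol H_0:P=Q\qquad\text{and}\qquad \boldsymbol H_1:P\ne Q .$$
Tests based on the Maximum Mean Discrepancy (MMD) (Gretton et al., 2012) require a choice of kernel and a critical value. Combining several kernels addresses the first choice, usually with resampling for the second (Schrab et al., 2023; Chatterjee and Bhattacharya, 2025).

Chatterjee and Ramdas (2025) avoid resampling by turning the MMD estimate into a martingale. For one kernel, their studentized statistic is asymptotically normal under moment conditions, even when the kernel and the distribution vary with $n$ (their Theorem 4). For $r$ fixed kernels and a fixed distribution, they give a $\chi_r^2$ limit for a Mahalanobis combination, called mmMMD (their Theorem 10). Their Section 7.1 suggests that this limit extends in the manner of Theorem 4.

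In this work, we determine how far the Type-I error guarantee of mmMMD extends. The critical number of kernels is of order $\log n$. This is also the order of the number of bandwidths used to adapt to unknown smoothness (Schrab et al., 2023).

### 1.1. Overview of the Results

Let $W_n$ be the mmMMD statistic. Consider all null distributions and kernels satisfying a conditioning assumption (Assumption 2.1). Theorem 1 shows that, if $r\to\infty$ and $r/\log n\to c<\infty$,
$$\sup\ \mathbb P\big(W_n>r+x\sqrt{2r}\big)\longrightarrow 1-\Phi(x-c).$$
At $\alpha=0.05$, the limiting worst-case error is about $0.26$ for $c=1$ and $0.64$ for $c=2$. Adding $\sqrt2\,r^{3/2}/\log n$ to the critical value is exactly the correction needed in this regime (Corollary 2). Theorem 3 gives a least favorable distribution that works for all choices of distinct Gaussian bandwidths. Theorem 4 gives counterexamples when the assumption is dropped.

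The inflation arises because the studentizing matrix is correlated with the vector it studentizes. The upper bound is one-sided and does not go through a $\chi^2$ approximation. We expand the bias of $W_n$ to order $(\log n)^{-2}$. The harmful term is an operator version of a triangle count, for which we prove an asymptotically sharp bound. The other leading terms can be much larger, but are negative. Where the expansion does not apply, a random matrix argument shows that the test is conservative.

### 1.2. Related Works

The closest result is Theorem 10 of Chatterjee and Ramdas (2025). Mahalanobis aggregation of MMD statistics is due to Chatterjee and Bhattacharya (2025), who also construct consistent tests with a growing number of kernels. Laumann et al. (2026) adapt the martingale construction to independence testing. Shekhar et al. (2022) obtain a Gaussian null by sample splitting, with which we compare in Remark 6.

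For likelihood ratio tests in exponential families, Portnoy (1988) proved the $\chi^2$ approximation with $o(n^{2/3})$ parameters. He et al. (2021) found necessary and sufficient growth conditions in several Gaussian models. Our bias expansion is of Bartlett type (Lawley, 1956), with $\log n$ in the role of the sample size. The difference is that we maximize the error over all well-conditioned kernel families.

Several ideas in the proofs are borrowed: Lindeberg replacement for multilinear forms (Rotar', 1979), operator-norm entropy for chaos processes (Krahmer et al., 2014), leave-one-out resolvents (Silverstein and Bai, 1995), and the spectral bound on triangle counts (Rivin, 2002).

## 2. The Multi-Kernel Martingale MMD Test

### 2.1. Preliminaries

We work under $\boldsymbol H_0$ throughout. Let $\mathsf K_1,\dots,\mathsf K_r$ be bounded positive definite kernels on $\mathbb R^d$. For $Z_i=(X_i,Y_i)$, put
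$$\mathsf H_a(Z_i,Z_j)=\mathsf K_a(X_i,X_j)-\mathsf K_a(X_i,Y_j)-\mathsf K_a(X_j,Y_i)+\mathsf K_a(Y_i,Y_j).$$
Define $\xi_i\in\mathbb R^r$ by $\xi_{i,a}=i^{-1}\sum_{j<i}\mathsf H_a(Z_i,Z_j)$, and set
$$M=\sum_{i\le n}\xi_i,\qquad V=\sum_{i\le n}\xi_i\xi_i^\top,\qquad W_n=M^\top V^{-1}M=\sup_{\theta\in\mathbb R^r}\{2\theta^\top M-\theta^\top V\theta\}.\tag{2.1}$$
If $V$ is singular we use the Moore–Penrose inverse, and the last equality still holds. The mmMMD test is $\Psi_n=\mathbf 1\{W_n>\chi^2_{r,1-\alpha}\}$, with $\alpha\in(0,1)$ fixed.

By (2.1), $W_n$ depends only on the span of the $\mathsf H_a$. It does not decrease when the span is enlarged.

### 2.2. Well-conditioned families

Fix a sequence $B_n\ge\log n$ with $\log B_n=o((\log n)^{1/4})$. The distribution, the dimension and the kernels may depend on $n$.

**Assumption 2.1.** The kernels are nonrandom. For every $\theta\ne0$, the function $\mathsf H_\theta=\sum_a\theta_a\mathsf H_a$ satisfies
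$$0<\|\mathsf H_\theta(Z_1,Z_2)\|_{L^\infty}\le B_n\|\mathsf H_\theta(Z_1,Z_2)\|_{L^2}.$$

For kernels bounded by one, it suffices that the matrix $(\mathbb E[\mathsf H_a\mathsf H_b])$ has smallest eigenvalue at least $16r/B_n^2$. Let $\mathcal C_{n,r}$ be the class of all $(d,P,\mathsf K_1,\dots,\mathsf K_r)$ satisfying Assumption 2.1.

## 3. Worst-Case Type-I Error of the mmMMD Test

In this section, we state the main result and describe distributions that attain it.

**Theorem 1.** *Suppose $r=r_n\to\infty$ and $r/\log n\to c\in[0,\infty)$. Then for every $x\in\mathbb R$,*
$$\sup_{\mathcal C_{n,r}}\mathbb P\big(W_n>r+x\sqrt{2r}\big)\to1-\Phi(x-c).$$

Since $\chi^2_{r,1-\alpha}=r+\sqrt{2r}\,(z_{1-\alpha}+o(1))$, the worst-case Type-I error converges to $1-\Phi(z_{1-\alpha}-c)$. Passing to subsequences gives the following.

**Corollary 2.** *Suppose $r\to\infty$ and $r=O(\log n)$. Then $\Psi_n$ is asymptotically of level $\alpha$ uniformly over $\mathcal C_{n,r}$ if and only if $r=o(\log n)$. Moreover,*
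$$\sup_{\mathcal C_{n,r}}\mathbb P\Big(W_n>\chi^2_{r,1-\alpha}+\frac{\sqrt2\,r^{3/2}}{\log n}\Big)\to\alpha .$$

A *bandwidth family* is either the Gaussian family $\mathsf K_a(x,y)=e^{-\nu_a|x-y|^2}$ or the Laplace family $\mathsf K_a(x,y)=e^{-\nu_a|x-y|}$, with $\nu_1,\dots,\nu_r$ positive and distinct. The $\nu_a$ may depend on the data, for example through the median heuristic.

**Theorem 3.** *For each $r$ there is a uniform distribution $P_r$ on a finite subset of $[0,1]$ with the following property. If $r\to\infty$, $r\le(\log n)^{5/4}$ and $P=Q=P_r$, then for every bandwidth family,*
$$\frac{W_n-r}{\sqrt{2r}}=N_n+(1+o_P(1))\frac r{\log n},\qquad N_n\xrightarrow{D}\mathrm N(0,1).\tag{3.1}$$
*For nonrandom bandwidths and large $n$, Assumption 2.1 holds.*

In this range, the Type-I error therefore tends to one when $r/\log n\to\infty$.

## 4. Failure without the Conditioning Assumption

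In this section, we show that an assumption on the span cannot be omitted.

**Theorem 4.**

*(a) For every $\varepsilon>0$ and every sufficiently large fixed $r$, there are distributions $P_n$ on a fixed finite subset of $[0,1]$ such that $\liminf_n\mathbb E[\Psi_n]\ge1-\varepsilon$ for every bandwidth family. If the bandwidths are fixed, each of the $r$ single-kernel mMMD tests has asymptotic size exactly $\alpha$.*

*(b) For every $r_n\to\infty$ with $r_n\le\log n$, there is a fixed discrete distribution $P$ on $[0,1]$ such that $\limsup_n\mathbb E[\Psi_n]=1$ for every sequence of bandwidth families of sizes $r_n$.*

In part (a) with fixed bandwidths, each kernel satisfies the moment conditions of Chatterjee and Ramdas (2025, Theorem 4). Those conditions, imposed kernel by kernel, therefore do not give a multi-kernel limit theorem.

**Remark 5.** For nonrandom bandwidths, (2.1) shows that $W_n$ is lower semicontinuous in the data, so the rejection region is open. By the portmanteau theorem, the lower bounds on the error in Theorems 3 and 4(a) persist if the atoms are replaced by sufficiently narrow smooth bumps, of width depending on $n$.

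**Remark 6.** Suppose the witness functions are instead estimated on a separate half of the sample. The summands in (2.1) are then conditionally independent and symmetric. Pinelis (1994) bounds the Type-I error of such a statistic by $(2e^3/9)\alpha$ for all $r$, $n$ and $P$. For $\alpha<9/(2e^3)$, Theorem 4 shows that the martingale construction loses this guarantee.

## 5. Conclusion and Future Work

For well-conditioned families with $r\to\infty$ and $r=O(\log n)$, we found the limiting worst-case Type-I error of mmMMD and the correction that restores its level. The results are asymptotic in $\log n$, and we have not assessed them by simulation. We do not know the weakest conditioning assumption under which Theorem 1 holds. It would also be useful to find the threshold for a fixed smooth density and a dyadic grid of bandwidths.

# Supplementary Materials

## Appendix A. A general class of statistics and its Gaussian model

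For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $X\circ Y=(XY+YX)/2$. The symmetric $p\times p$ matrices form $\mathrm{Sym}_p$. Implied constants never depend on $p$.

Let $f_1,\dots,f_n$ be i.i.d. in $\mathbb R^p$, with mean zero and identity covariance. Let $\mathcal A\subset\mathrm{Sym}_p$ have orthonormal basis $A_1,\dots,A_r$. Write $A_\theta=\sum\theta_aA_a$, and let $\operatorname{pr}$ be the orthogonal projection onto $\mathcal A$. Define $M,V,W_n$ by (2.1), with $\xi_{i,a}=w_i\sum_{j<i}f_i^\top A_af_j$. We assume, for a constant $K_0$, that
$$|iw_i-1|\le K_0i^{-1/3},\qquad |f_1^\top A_\theta f_2|\le B|\theta|\ \text{ a.s.}\tag{A.1}$$
We also assume that $r\to\infty$ and that an integer $m=m_n$ satisfies
$$\log B+\log\log n=o(\log m),\qquad r^{3/4}\log m=o(\log n).\tag{A.2}$$
Split $M=M_0+M_1$ and $V=V_0+V_1$ according to $i\le m$ or $i>m$. Put
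$$\tau=\sum_{m<i\le n}(i-1)w_i^2\sim\log n,\qquad \hat g=M_1/\sqrt\tau,\qquad\hat E=V_1/\tau-I .$$
Since $\mathbb E[M_0M_0^\top]=\mathbb EV_0=O(\log m)I$, (A.2) gives
$$|M_0|^2/\tau=O_P(r\log m/\tau)=o_P(r^{1/4}).\tag{A.3}$$

For the Gaussian model, take independent $\zeta_j\sim\mathrm N(0,I_p)$ and define
$$\Omega_{jk}=\sum_{\max(j,k,m)<i\le n}w_i^2,\qquad\Omega'_{jk}=w_{j\vee k}\mathbf 1\{j\ne k,\ j\vee k>m\},$$
$$g(X)=\frac1{2\sqrt\tau}\sum_{j,k}\Omega'_{jk}\zeta_j^\top X\zeta_k,\qquad\mathsf C=\frac1\tau\sum_{j,k}\Omega_{jk}\zeta_j\zeta_k^\top,\qquad e(X)=\langle X,\mathsf C-I\rangle.$$
Here $\Omega\succeq0$ and $\operatorname{tr}\Omega=\tau$. Set $g_a=g(A_a)$ and $E_{ab}=e(A_a\circ A_b)$, so that $\mathbb E[gg^\top]=I$ and $\mathbb EE=0$. The Gaussian statistic is
$$W^\circ=\sup_{A\in\mathcal A}\{2g(A)-\operatorname{tr}(A^2\mathsf C)\}.$$
It equals $g^\top(I+E)^{-1}g$ when $I+E$ is invertible. Its behavior is governed by
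$$D=\sum_aA_a^2,\qquad h=\max(\|D\|,\sqrt r),\qquad\phi=\operatorname{tr}D^3,\qquad\beta=\sum_{a,b,c}\operatorname{tr}(A_aA_bA_c)^2 .$$
Errors are measured on the scale $\Delta=\sqrt r+r^{3/2}/\tau+\phi/\tau^2$. Since $D\succeq0$ and $\operatorname{tr}D=r$,
$$h\le r,\qquad\phi\le h^3,\qquad h^4\le r\phi+r^2,\qquad h^2/\tau\lesssim\Delta^{3/2}.\tag{A.4}$$

The next six results are proved in Appendix C.

**Lemma 7.** *There is a coupling with $|\hat g-g|+\|\hat E-E\|=o_P(\tau^{-10})$.*

**Lemma 8.** *If $h=o(\tau)$ and $\|E\|_{\rm op}=o_P(1)$, then under this coupling $W_n\le W^\circ+o_P(\Delta)$. If also $p^2=O(r)$, then $W_n=W^\circ+o_P(\Delta)$.*

The remaining four do not involve the $f_i$ or $B$.

**Lemma 9.** *If $r=O(\tau)$ and $h=o(\tau)$, or if $p=o(\tau)$, then $\|E\|_{\rm op}=o_P(1)$.*

**Lemma 10.** *Always $\beta\le r^{3/2}$. If $h=o(r)$, then $\beta\le(1+o(1))(r/2)^{3/2}$.*

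**Proposition 11.** *If $h=o(\tau)$, then $(|g|^2-r)/\sqrt{2r}\xrightarrow{D}\mathrm N(0,1)$ and $|Eg|^2=O_P(\Delta^{3/2})$. If also $\|E\|_{\rm op}=o_P(1)$ and $\|D-\operatorname{pr}D\|=O(\sqrt r)$, then*
$$W^\circ=|g|^2+\frac{4\beta}\tau-\frac{2\phi}{\tau^2}+o_P(\Delta).$$

**Proposition 12.** *If $r=O(\tau)$ and $h\gtrsim\tau$, there is $\delta>0$ such that, with probability tending to one, $I+E\succeq\delta I$ and $W^\circ\le r-\delta\tau$.*

## Appendix B. Proofs of Theorems 1, 3 and 4

### B.1. Proof of Theorem 1

The lower bound follows from Theorem 3. For the upper bound, take any sequence in $\mathcal C_{n,r}$ and orthonormalize the $\mathsf H_a$ in $L^2$.

We may assume that the $\mathsf H_a$ depend on each argument only through a finite partition. Indeed, conditional expectation on a sufficiently fine partition preserves symmetry, the identity $\mathbb E[\mathsf H_a(z,Z)]=0$, and Assumption 2.1 with $2B_n$. It changes $M$ and $V$ by $o_P(1/n)$. This changes $W_n$ by $o_P(1)$, because in both cases below $\lambda_{\min}(V)\gtrsim\tau$ with probability tending to one.

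Let $f_i$ list the values at $Z_i$ of an orthonormal basis of the centered step functions. We are then in the setting of Appendix A, with $w_i=1/i$. Since $r=O(\log n)$ and $\log B_n=o((\log n)^{1/4})$, a sequence $m$ satisfying (A.2) exists. By passing to subsequences, it suffices to treat two cases.

**Case $h=o(\tau)$.** Lemmas 8 and 9 give $W_n\le W^\circ+o_P(\Delta)$. Replace $\mathcal A$ by $\mathcal A+\mathbb RD$ in the Gaussian model. This does not decrease $W^\circ$ or $\Delta$, and it changes $r$ and $D$ by at most one. For the new space, $\|D-\operatorname{pr}D\|\le1$, so Lemma 9 and Proposition 11 apply.

As $\Delta\lesssim\sqrt r+\phi/\tau^2$, the negative term in Proposition 11 absorbs $o_P(\phi/\tau^2)$. Hence
$$W_n\le|g|^2+4\beta/\tau+o_P(\sqrt r).$$
By Lemma 10, $4\beta/\tau\le\sqrt{2r}\,(c+o(1))$. Here we use its first bound if $c=0$ and its second if $c>0$. The limit law of $|g|^2$ gives the claim.

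**Case $h\gtrsim\tau$.** Since $V\succeq V_1$, Lemma 7, Proposition 12 and (A.3) give
$$\sqrt{W_n}\le|V_1^{-1/2}M_1|+|V_1^{-1/2}M_0|\le\sqrt{r-\delta\tau}+o_P(r^{1/8}).$$
Hence $\mathbb P(W_n>r+x\sqrt{2r})\to0$. ∎

### B.2. Proof of Theorem 3

We first treat spaces that nearly fill $\mathrm{Sym}_p$.

**Lemma 13.** *Assume (A.1) with $B\le p+1$. Suppose $\mathcal A$ contains $I$ and has codimension $s\le p$ in $\mathrm{Sym}_p$. If $r\to\infty$ and $r\le(\log n)^{5/4}$, then (3.1) holds.*

*Proof.* Here $r\sim p^2/2$, and $\log m\sim(\log\log n)^2$ satisfies (A.2). The self-adjoint map $\mathcal L(X)=\sum_aA_aXA_a$ on $p\times p$ matrices has
$$\operatorname{tr}\mathcal L^2=r,\qquad\operatorname{tr}\mathcal L^3=\beta,\qquad\mathcal L(I)=D.$$
For the full space it equals $X\mapsto(\operatorname{tr}(X)I+X^\top)/2$. That map has one eigenvalue $(p+1)/2$, and all its other eigenvalues are $\pm1/2$.

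Removing $s$ basis elements changes $\mathcal L$ by $\sqrt s$ and $D$ by at most $s$, in Frobenius norm. Therefore
$$\beta=p^3/8+O(p^{5/2}),\qquad\|D-\operatorname{pr}D\|\le p,\qquad h\lesssim p^{3/2}=o(\tau),\qquad\phi/\tau^2\lesssim r^2/\tau^2=o(r^{3/2}/\tau).$$
Lemmas 8 and 9 and Proposition 11 now give
$$W_n=|g|^2+\sqrt{2r}\,r/\tau+o_P(\sqrt r+r^{3/2}/\tau).\qquad∎$$

To prove Theorem 3, choose $p$ with $\binom p2<r\le\binom{p+1}2$, and put $s=\binom{p+1}2-r\le p-1$. Let $y_0=0$ and $y_1=1$. Set $y_{k+1}=2y_k$ for $1\le k\le s$, and $y_{k+1}=3y_k$ for $s<k<p$.

All distances from $y_{k+1}$ to earlier points exceed the previous diameter $y_k$, except that a doubling step repeats $y_k$ once. So there are exactly $r$ distinct positive distances. Rescale the points into $[0,1]$, and let $P_r$ be uniform on them.

By Rolle's theorem, a nontrivial combination of $1,e^{-\nu_1t},\dots,e^{-\nu_rt}$ has at most $r$ zeros. On the support of $P_r$, the kernels and the constants therefore span all functions of $|x-y|$. Constants contribute nothing to $\mathsf H$. Thus $W_n$ is the same random variable for every bandwidth family.

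Let $\mathbf e_x\in\mathbb R^{p+1}$ be the coordinate vector of the point $x$. The vectors $f_i=\sqrt{(p+1)/2}\,(\mathbf e_{X_i}-\mathbf e_{Y_i})$ are centered with identity covariance in $\mathbf 1^\perp\cong\mathbb R^p$, and $|f_i|^2\le p+1$. The space $\mathcal A$ consists of the compressions to $\mathbf 1^\perp$ of matrices whose entries depend only on distance, so it contains $I$.

A symmetric matrix with zero compression has entries $u(x)+u(y)$. If its diagonal is constant, then the matrix is constant. Hence $\dim\mathcal A=r$, and Lemma 13 applies. Assumption 2.1 holds because $p+1\le\log n$ for large $n$. ∎

### B.3. Proof of Theorem 4

The points $x_j=3^{-j}$ have distinct pairwise distances. Given $r$, let $N$ be the largest integer with $\binom N2\le r$, and put $L=\exp(r^{5/6})$.

**Lemma 14.** *For each $k\ge1$ and $\varepsilon>0$ there is $r_*$ with the following property. Let $r\ge r_*$, $n\ge L^3$ and $p=N-k$. Let $P$ be supported on $x_1,\dots,x_N$, with mass $L/(np)$ on each of the last $p$ points. Then $\mathbb E[\Psi_n]\ge1-\varepsilon$ for every bandwidth family.*

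*Proof.* Consider any sequence of such configurations with $r\to\infty$. Call the last $p$ points rare. As in Section B.2, the kernels and the functions $u(x)+u(y)$ span all symmetric matrices on the support. By (2.1), $W_n$ is at least the statistic $W'$ obtained from the matrices supported on the rare points.

With probability at least $1-L^2/n\to1$, no $Z_i$ contains two rare points. Let $t_1<\dots<t_{n'}$ be the indices with exactly one. Each index has this property with probability $\pi=2(L/n)(1-L/n)$, so $n'/(2L)\to1$ in probability.

Condition on the number of rare points in each pair. At time $t_i$ put $f_i=\pm\sqrt p\,\mathbf e_x$, where $x$ is the rare point and the sign records its sample. These vectors are i.i.d. and centered, with identity covariance. By scale invariance, $W'$ is the statistic of Appendix A with sample size $n'$, space $\mathrm{Sym}_p$ and weights $w_i=1/(\pi t_i)$.

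Continue the sequence $t_i$ indefinitely. The increments of $\pi t_i$ are i.i.d., with mean one and variance at most one. The Hájek–Rényi inequality and a union bound give
$$\mathbb P\Big(\sup_ii^{-2/3}|\pi t_i-i|>x\Big)\lesssim x^{-2},\qquad\mathbb P(\pi t_1\le1/x)\le1/x .$$
Outside these events, (A.1) holds with $K_0$ depending only on $x$.

The dimension is $r'=p(p+1)/2=r-O(k\sqrt r)$, and $\log n'\sim r^{5/6}$. Thus $r'\le(\log n')^{5/4}$ and $r'/\log n'\to\infty$. Apply Lemma 13 conditionally, and then let $x\to\infty$. This gives $(W'-r)/\sqrt r\to\infty$ in probability. ∎

For part (a), take $k=2$ and give $x_1,x_2$ equal mass. Then $P_n$ converges to the uniform law on these two points. Each fixed centered kernel is bounded, and its second moment is bounded away from zero. The conditions of Chatterjee and Ramdas (2025, Theorem 4) require two ratios of fourth moments to the squared second moment to be $o((\log n)^2)$. Here both ratios are bounded, so each single-kernel statistic is asymptotically standard normal.

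For part (b), start with $k_1=1$. At stage $j$, choose $n_j\ge\max(100,n_{j-1}^3)$ so large that Lemma 14 applies with $k=k_j$, $\varepsilon=1/j$ and $r=r_{n_j}$. This is possible because $r_n\to\infty$ and $L^3\le\exp(3(\log n)^{5/6})\le n$ eventually. Give the new rare points the masses in that lemma, and set $k_{j+1}=N$.

Stage $j$ uses mass at most $n_j^{-2/3}$. Put all unused mass on $x_1$. Moving the mass of the stages after $j$ to $x_1$ changes the law of the data at sample size $n_j$ by at most $2n_j\sum_{l>j}n_l^{-2/3}\to0$ in total variation. Lemma 14 gives $\mathbb E[\Psi_{n_j}]\to1$. ∎

## Appendix C. Proofs of results from Appendix A

### C.1. Proof of Lemma 7

By (A.1), $|A_af_i|\le B$ and $\mathbb E\xi_{i,a}^4\lesssim B^4/i^2$. So $(V_1)_{ab}$ differs from its compensator
$$\sum_{j,k}\Omega_{jk}f_j^\top(A_a\circ A_b)f_k$$
by a martingale with variance $O(B^4/m)$. The terms with $j=k$ have total mean $\tau\delta_{ab}$ and variance $O(B^4/m)$. The same is true of those terms in the Gaussian model.

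It remains to couple two vectors with $r+r^2$ coordinates of the form $\sum_{j<k}c_{jk}f_j^\top Xf_k$. Here $|c_{jk}|\lesssim1/(k\vee m)$, and $X$ is $A_a$ or $A_a\circ A_b$.

Replace the $f_j$ by the $\zeta_j$ one at a time. The vector is affine in the variable being replaced, and the first two moments match. By the Marcinkiewicz–Zygmund inequality, the terms containing index $j$ have $L^4$ norm $O(B^2(j\vee m)^{-1/2})$ in each coordinate. For a test function with third derivative bounded by $L_3$, Taylor's formula bounds the total change in expectation by $O(L_3r^3B^6m^{-1/2})$.

By (A.2), $r$, $B$ and $\tau$ are all $m^{o(1)}$. Take the indicator of the $\frac12m^{-1/20}$-neighborhood of a Borel set, and convolve it with $\mathrm N(0,m^{-1/5}I)$. This test function has $L_3\lesssim m^{3/10}$. It follows that the Prokhorov distance is at most $m^{-1/20}$ for large $n$. Strassen's (1965) theorem supplies the coupling. ∎

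### C.2. Proof of Lemma 8

Put $g_0=M_0/\sqrt\tau$, $\hat\theta=(I+\hat E)^{-1}\hat g$ and $\rho=r/\tau$. By (A.2), $\rho\log m=o(r^{1/4})$. From (2.1) and $V\succeq V_1$,
$$-\hat\theta^\top V_0\hat\theta/\tau\ \le\ W_n-\hat g^\top\hat\theta-2g_0^\top\hat\theta\ \le\ g_0^\top(I+\hat E)^{-1}g_0 .\tag{C.1}$$
Lemma 7 gives $\hat g^\top\hat\theta=W^\circ+o_P(1)$. The right side of (C.1) is $o_P(\Delta)$ by (A.3). By (A.3) and the first part of Proposition 11,
$$g_0^\top(\hat\theta-\hat g)=o_P(r^{1/8}\Delta^{3/4})=o_P(\Delta).$$
The martingale property gives
$$\mathbb E[(g_0^\top\hat g)^2\mid f_1,\dots,f_m]\lesssim|g_0|^2\Big(1+\frac1{m\tau}\sum_a\Big|A_a\sum_{j\le m}f_j\Big|^2\Big)=|g_0|^2\,O_P(1+\rho).$$
So $g_0^\top\hat g=o_P(\Delta)$, which proves the upper bound.

For the lower bound, let $\Xi=\tau^{-1}\sum_{j\ne k}\Omega_{jk}f_jf_k^\top$. By Section C.1, $\hat E_{ab}=\langle A_a\circ A_b,\Xi\rangle$ up to an error matrix of norm $o_P(\tau^{-10})$. Define $g',\Xi',E'$ by keeping only the terms with $j,k>m$. Then
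$$\mathbb E|\hat g-g'|^2\lesssim\rho,\qquad\|\hat E-E'\|_{\rm op}\le\|\Xi-\Xi'\|+o_P(\tau^{-10})=O_P(p/\tau).$$
The vector $\theta'=(I+E')^{-1}g'$ is independent of $V_0$. Since $p^2=O(r)$, it satisfies $|\theta'|^2=O_P(r)$ and $|\hat\theta-\theta'|^2=O_P(\rho+\rho^2)$. Hence
$$\frac{\hat\theta^\top V_0\hat\theta}\tau\le\frac{2\theta'^\top V_0\theta'+2|\hat\theta-\theta'|^2\operatorname{tr}V_0}\tau=O_P\big(\rho(1+\rho)^2\log m\big)=o_P\big(\sqrt r(1+\rho)\big).\qquad∎$$

### C.3. Proof of Lemma 9

We have $\|E\|_{\rm op}=\sup_{|\theta|\le1}|e(A_\theta^2)|$. On the unit ball, $\|A_\theta^2-A_{\theta'}^2\|\le2\|A_\theta-A_{\theta'}\|_{\rm op}$. By facts (F1) and (F2) of Appendix D, the set $\{A_\theta^2:|\theta|\le1\}$ has a $\lambda$-net of size $\exp(O(h/\lambda^2))$. Lemma 17 gives the first case.

In the second case, use $\|E\|_{\rm op}\le\|\mathsf C-I\|_{\rm op}$. Apply (D.2) to $X=xx^\top$, for $x$ in a $1/4$-net of the unit sphere with at most $9^p$ points. ∎

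### C.4. Proof of Lemma 10

Let $\lambda_s$ be the eigenvalues of $\mathcal L(X)=\sum_aA_aXA_a$, with orthonormal eigenmatrices $X_s$. Then $\sum\lambda_s^2=r$, so $\beta=\sum\lambda_s^3\le r^{3/2}$.

For unit vectors $x,y$, the map $\theta\mapsto A_\theta x$ is a contraction. Therefore $\|\mathcal L(xy^\top)\|^2\le\sum_a|A_ay|^2\le h$. Since $\lambda_sx^\top X_sy=\langle X_s,\mathcal L(xy^\top)\rangle$, we get $|\lambda_s|\,\|X_s\|_{\rm op}\le\sqrt h$.

Consider the tensor
$$\Pi_{ijkl}=\sum_a(A_a)_{ij}(A_a)_{kl}=\sum_s\lambda_s(X_s)_{ik}(X_s)_{jl},\qquad\|\Pi\|^2=r.\tag{C.2}$$
Fix $\eta>0$. Let $\Pi^1$ keep only the terms with $|\lambda_s|>\eta\sqrt r$, of which there are at most $\eta^{-2}$. Put $\Pi^2_{ijkl}=\Pi^1_{jikl}$ and $\omega=\|\Pi^1\|^2$.

Since $\Pi$ is symmetric in $i,j$, we have $\langle\Pi,\Pi^1+\Pi^2\rangle=2\omega$. Summing over the retained indices,
$$\langle\Pi^1,\Pi^2\rangle=\sum_{s,t}\lambda_s\lambda_t\operatorname{tr}\big((X_sX_t^\top)^2\big)\le\sum_{s,t}|\lambda_s\lambda_t|\,\|X_s\|_{\rm op}\|X_t\|_{\rm op}\le\eta^{-4}h .$$
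Cauchy–Schwarz gives $4\omega^2\le r(2\omega+2\eta^{-4}h)$, so $\omega\le r/2+o(r)$. Finally, $\beta\le\omega^{3/2}+\eta r^{3/2}$, and $\eta$ is arbitrary. ∎

### C.5. Proof of Proposition 11

Put $\epsilon=2/\sqrt\tau$, $G(X)=e(X)/\epsilon$, and
$$F_k=g^\top E^kg=\epsilon^k\sum g(A_{a_0})\,G(A_{a_0}\circ A_{a_1})\cdots G(A_{a_{k-1}}\circ A_{a_k})\,g(A_{a_k}).$$

The joint cumulant of $l\ge2$ Gaussian quadratic forms $\frac12\zeta^\top B_i\zeta$ is half the sum of $\operatorname{tr}(B_1B_{i_2}\cdots B_{i_l})$ over the $(l-1)!$ cyclic orders. Here each $B_i$ is $\tau^{-1/2}\Omega\otimes X_i$ or $\tau^{-1/2}\Omega'\otimes X_i$. By Lemma 16, a cumulant of $l$ variables $g(X_i)$ or $G(X_i)$ is therefore
$$(2l-3)!!\,\epsilon^{l-2}\operatorname{str}(X_1,\dots,X_l),\tag{C.3}$$
up to a factor $1+O(\epsilon)$ on each cyclic order. Here $\operatorname{str}$ is the trace of the product, averaged over cyclic orders. For two factors $g$, the formula is exact.

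By the Leonov–Shiryaev (1959) formula, a joint cumulant of several $F_k$ is a sum over the partitions of their factors that connect all the products. Each partition contributes the product of the cumulants of its blocks, and singletons contribute zero.

Expanding (C.3) and the products $\circ$ gives *diagrams*. A diagram is a product of traces of the $A_a$, in which each label occurs twice and is summed. View it as a connected multigraph with $b$ traces as vertices and $v$ labels as edges, and put $\mu=v-b+1$. Counting powers of $\epsilon$ shows that its coefficient is $O(\tau^{1-\mu})$.

**Lemma 15.** *A diagram with $\mu\ge2$ is $O(h^\mu)$. If $\mu\ge4$ and $b\le2$, it is $O(h^{\mu-3}\phi)$.*

*Proof.* A trace of two matrices is a Kronecker delta, and can be removed without changing $\mu$. So assume every trace has at least three matrices. Fix a spanning tree. On each of the other $\mu$ edges, replace both matrices by a copy of $\Gamma=\sum_a\gamma_aA_a$, with standard normal $\gamma_a$. Use independent copies on different edges. The diagram is the expectation of the result.

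Let $\|\cdot\|_{(q)}$ be the Schatten norm. By (F1), $\mathbb E\|\Gamma\|_{(4)}^2\lesssim h$ and $\mathbb E\|\Gamma\|_{(6)}^2\lesssim\phi^{1/3}$.

For a single trace, use Hölder's inequality. Otherwise, root the tree at a leaf and sum the tree labels starting from the other leaves. Each vertex passes to its parent the projection onto $\mathcal A$ of the product of its other matrices.

- At a leaf there are at least two Gaussian factors. The Frobenius norm passed on is at most $\prod\|\Gamma\|_{(4)}$.
- At an inner vertex, it is at most the product of the incoming norms and $\prod\|\Gamma\|_{\rm op}$.
- At the root, apply Cauchy–Schwarz and the bound for a leaf.

The total is at most $(\mathbb E\|\Gamma\|_{(4)}^2)^\mu\lesssim h^\mu$.

If $b\le2$ and $\mu\ge4$, at most one trace has only two Gaussian factors. For every other trace we can use $\|\cdot\|_{(6)}$. The total is then $O(h\phi^{(\mu-1)/3})=O(h^{\mu-3}\phi)$. ∎

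**Fluctuations.** Diagrams with $\mu=1$ consist only of traces of two matrices. They arise only for $F_0$, where they give the cumulants of $\chi^2_r$. Since $h=o(\tau)$, every other diagram contributes $O(h^2/\tau)=o(r)$. Also $\mathbb EF_0=r$. The method of cumulants gives the limit law of $F_0=|g|^2$.

For $k\ge1$, both $\mathbb EF_k$ and $\operatorname{Var}F_k$ are $O(h^2/\tau)=O(\Delta^{3/2})$. This bounds $F_2=|Eg|^2$, and shows that $F_k=\mathbb EF_k+o_P(\Delta)$.

**Negligible terms in the means.** In $\mathbb EF_1,\dots,\mathbb EF_4$, the factors $1+O(\epsilon)$ contribute $O(h^2/\tau^{3/2})=o(\Delta^{3/4})$. The diagrams with $\mu\ge4$ have $b\le2$, so they contribute $o(\phi/\tau^2)$. Only $\mu=2$ and $\mu=3$ remain.

We use the following form of Cauchy–Schwarz. A contraction of tensors, in which every index joins two different tensors, is bounded by the product of their Frobenius norms. In a diagram, a label whose two occurrences are cyclically adjacent gives the tensor $D$, of norm at most $h$. Any other label gives the tensor $\Pi$ of (C.2), of norm $\sqrt r$.

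**Terms with $\mu=2$.** By this bound,
$$J:=\sum_{a,b}\|A_a\circ A_b\|^2=\tfrac12\|D\|^2+\tfrac12\sum_{a,b}\operatorname{tr}(A_aA_bA_aA_b)=\tfrac12\|D\|^2+O(r).$$
The mean of $F_1$ gives $3\epsilon^2J$. The three pairings in $F_2$ give $\epsilon^2(J+\|\operatorname{pr}D\|^2+\beta)$. Their contribution to $\mathbb E[F_2-F_1]$ is
$$\epsilon^2\big(\beta-\|D-\operatorname{pr}D\|^2+O(r)\big)=4\beta/\tau+o(\Delta).\tag{C.4}$$

**Terms with $\mu=3$.** We work modulo $O(r^{3/2}h)$, which is allowed because $r^{3/2}h/\tau^2=o(\Delta)$. Number the factors of $F_k$ as $0,\dots,k+1$. There are $1$, $10$ and $15$ relevant partitions for $k=2,3,4$, respectively.

A block $\{0,k+1\}$ identifies two labels. A block $\{0,1\}$ or $\{k,k+1\}$ inserts $\operatorname{pr}D$ into the neighboring factor. By the proof of Lemma 15, replacing $\operatorname{pr}D$ by $D$ costs $O(\|D-\operatorname{pr}D\|h^2)=O(r^{3/2}h)$. Put
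$$\psi=\sum_{a,b}\operatorname{tr}(A_aA_bD)^2\le\sum_a\|DA_a\|^2=\phi .$$
In the table, $\mathsf a$ stands for $A_a$ and so on, and all labels are summed.

| $k$ | Partitions | Expression | Value of each |
|---|---|---|---|
| 2 | 0123 | $\operatorname{str}(\mathsf a,\mathsf a\circ\mathsf b,\mathsf b\circ\mathsf c,\mathsf c)$ | $\phi/12$ |
| 3 | 04/123 | $\operatorname{tr}((\mathsf a\circ\mathsf b)(\mathsf b\circ\mathsf c)(\mathsf c\circ\mathsf a))$ | $\phi/8$ |
| 3 | 01/234, 34/012 | $\operatorname{tr}((D\circ\mathsf a)(\mathsf a\circ\mathsf b)\mathsf b)$ | $\phi/4$ |
| 3 | 12/034, 23/014 | $\langle\mathsf a\circ\mathsf b,\mathsf b\circ\mathsf c\rangle\operatorname{tr}(\mathsf a(\mathsf c\circ\mathsf d)\mathsf d)$ | $\psi/4$ |
| 4 | 01/23/45 | $\langle D\circ\mathsf a,\mathsf a\circ D\rangle$ | $\phi/2$ |
| 4 | 05/12/34, 05/14/23 | $\langle\mathsf a\circ\mathsf b,\mathsf b\circ\mathsf c\rangle\langle\mathsf c\circ\mathsf d,\mathsf d\circ\mathsf a\rangle$ | $\psi/4$ |
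| 4 | 01/25/34, 45/03/12 | $\langle D\circ\mathsf a,\mathsf c\rangle\langle\mathsf a\circ\mathsf b,\mathsf b\circ\mathsf c\rangle$ | $\psi/2$ |

Each fraction is the proportion of terms in which every label repeated within a trace has adjacent occurrences. In the $\phi$ rows, any other term has three tensors, at least one of which is $\Pi$. In the $\psi$ rows, any other term has four tensors, at least three of which are $\Pi$. Both kinds are $O(r^{3/2}h)$.

The other five partitions for $k=3$ also give four tensors with at least three copies of $\Pi$. So do 05/13/24, 01/24/35 and 45/13/02 for $k=4$.

Seven pairings remain. Each contains two copies of $T_{abc}=\operatorname{tr}(A_aA_bA_c)$, and $\|T\|^2=\beta$.

- In 02/15/34, 04/15/23 and 04/35/12, the copies share two labels. They are joined by the matrix $\big(\sum_b\langle A_a\circ A_b,A_b\circ A_c\rangle\big)_{a,c}$, whose operator norm is at most $\|D\|_{\rm op}$.
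- In the other four, the copies share one label. They are joined by an average of arrays $\operatorname{tr}(A_aA_bA_cA_d)$, each read as a matrix indexed by two pairs of labels. For adjacent pairs its operator norm is at most $\|D\|_{\rm op}$, because $\|\sum x_{ab}A_aA_b\|^2\le\|D\|_{\rm op}\|x\|^2$. For interlaced pairs it is at most one, by the contraction bound.

All seven are thus at most $\beta h\le r^{3/2}h$ in absolute value.

Using the coefficients $15$, $3$ and $1$ from (C.3), the terms with $\mu=3$ contribute to $\mathbb E[F_2-F_3+F_4]$ the amount
$$\epsilon^4\Big[\frac{15\phi}{12}-3\Big(\frac{5\phi}8+\frac\psi2\Big)+\frac\phi2+\frac{3\psi}2\Big]+o(\Delta)=-\frac{2\phi}{\tau^2}+o(\Delta).\tag{C.5}$$
The same computation shows that $F_4=|E^2g|^2=O_P(\Delta)$. Finally,
$$\Big|W^\circ-\sum_{k=0}^4(-1)^kF_k\Big|\le\|E(I+E)^{-1}\|_{\rm op}F_4=o_P(\Delta).$$
Together with (C.4) and (C.5), this proves the proposition. ∎

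### C.6. Proof of Proposition 12

Since $\|D\|^2\le r\|D\|_{\rm op}$, we have $\|D\|_{\rm op}\gtrsim\tau$. Fix a small $\eta>0$. We write $\approx$ when the difference tends to zero in probability as $n\to\infty$ and then $\eta\to0$. Implied constants do not depend on $\eta$ unless indicated.

**Step 1: Separating the large eigenvalues.** Let $\mathcal H$ be spanned by the eigenvectors of $D$ with eigenvalue above $\eta\tau$. Its dimension $k$ is $O(1/\eta)$. Enlarge $\mathcal A$ by all symmetric matrices on $\mathcal H$. This changes $r$ and $D$ by $O(k^2)$, and it suffices to prove both claims for the larger space.

Relative to $\mathcal H\oplus\mathcal H^\perp$, the elements of the larger space are
$$A=\begin{pmatrix}t&b_\theta^\top\\ b_\theta&S_\theta\end{pmatrix},\qquad t\in\mathrm{Sym}_k,\quad\theta\in\mathbb R^{r'},\quad r-k^2\le r'\le r.$$
Here $b_\theta=\sum\theta_ab_a$, $S_\theta=\sum\theta_aS_a$, and $2\|b_\theta\|^2+\|S_\theta\|^2=|\theta|^2$. Put $D_S=\sum S_a^2$. For large $n$,
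$$D_S+\sum_ab_ab_a^\top\preceq2\eta\tau I,\qquad\Big\|\sum_ab_a^\top b_a\Big\|_{\rm op}\gtrsim\tau.\tag{C.6}$$

Let $s_j$ be the eigenvalues of $\Omega$. Then $\mathsf C=\sum_jU_jU_j^\top$, where the $U_j=(u_j,v_j)$ are independent $\mathrm N(0,s_jI/\tau)$ vectors. Define matrices $\mathsf X_j,\Lambda$ and a vector $y$ by
$$\mathsf X_j\theta=b_\theta^\top v_j,\qquad\theta^\top\Lambda\theta=\|b_\theta\|^2+\|S_\theta\|^2,\qquad y_a=e(S_a)/2 .$$
Note that $I/2\preceq\Lambda\preceq I$. By Lemma 17,
$$K:=\sup_{|\theta|\le1}\sum_j\big(|\mathsf X_j\theta|^2+|S_\theta v_j|^2\big)$$
is below a constant with probability tending to one, and has bounded moments. By (D.2), $|y|$ also has bounded moments.

**Step 2: Reduction to a ridge problem.** By rescaling,
$$W^\circ/\tau=\sup_A\{2g(A)/\sqrt\tau-\operatorname{tr}(A^2\mathsf C)\}.$$
We have $\|\Omega-\Omega'\|=O(1)$ and $\sum u_ju_j^\top\approx I$. So, uniformly over $\|A\|\le1$,
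$$2g(A)/\sqrt\tau\approx e(A)\approx2\sum_j\langle u_j,\mathsf X_j\theta\rangle+2y^\top\theta .$$
For the quadratic part we claim, again uniformly,
$$\operatorname{tr}(A^2\mathsf C)=\sum_j|tu_j+\mathsf X_j\theta|^2+\sum_j|b_\theta u_j+S_\theta v_j|^2\approx\sum_j|tu_j+\mathsf X_j\theta|^2+\theta^\top\Lambda\theta.\tag{C.7}$$
This follows from Lemma 17 applied to $\left(\begin{smallmatrix}0&b_\theta^\top S_\theta\\S_\theta b_\theta&S_\theta^2\end{smallmatrix}\right)$. To build the required net, first approximate $S_\theta$ within $\lambda$ in operator norm by some $S'$. By (F1), (F2) and (C.6), this takes $\exp(O(\sqrt\eta\,\tau/\lambda^2))$ points. For each $S'$, approximate $S'b_\theta$ within $\lambda$ in Frobenius norm. By (F2) and (C.6), this takes $\exp(O(\eta\tau/\lambda^2))$ points.

Next,
$$\|t\|^2\approx\sum_j|tu_j|^2\le2\sum_j|tu_j+\mathsf X_j\theta|^2+2K|\theta|^2 .$$
So the form (C.7) is bounded below by a constant multiple of $\|A\|^2$. This proves $I+E\succeq\delta I$. It also shows that the maximizer has norm $O_P(1)$, so the approximations may be used inside the supremum.

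Put $R=(\Lambda+\sum\mathsf X_j^\top\mathsf X_j)^{-1}$, which satisfies $(1+K)^{-1}I\preceq R\preceq2I$. Maximizing over $\theta$ gives
$$\frac{W^\circ}\tau\approx\sup_t\Big\{-\|t\|^2+\Big|R^{1/2}\Big(y+\sum_j\mathsf X_j^\top(I-t)u_j\Big)\Big|^2\Big\}.\tag{C.8}$$

The block matrix $(\mathsf X_jR\mathsf X_l^\top)_{j,l}$ has operator norm at most one and rank at most $r$. The $u_j$ have covariance $O(1/\tau)$ and are independent of the $v_j$. Given the $v_j$, the last squared norm in (C.8) therefore has variance $O((1+|y|^2)/\tau)$ for bounded $t$. Its conditional mean is
$$y^\top Ry+\frac1\tau\sum_js_j\operatorname{tr}\big[(I-t)\mathsf X_jR\mathsf X_j^\top(I-t)\big].\tag{C.9}$$
Both are quadratic polynomials in boundedly many variables. Their difference is thus $o_P(1)$ uniformly over bounded $t$.

**Step 3: Leave-one-out.** Define
$$\Theta=\frac1\tau\sum_{a,c}R_{ac}b_a^\top b_c,\qquad q=(I+4\Theta)^{1/2},\qquad\sigma=\frac1\tau\sum_{a,c}R_{ac}\langle S_a,S_c\rangle .$$
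The matrix $\Theta$ is positive semidefinite with bounded trace. Let $R_j$ omit the $j$-th term from $R$, and put $Y_j=\mathsf X_jR_j\mathsf X_j^\top$. The Woodbury identity gives $\mathsf X_jR\mathsf X_j^\top=Y_j(I+Y_j)^{-1}$.

Given $R_j$, each entry of $Y_j$ is a Gaussian quadratic form with standard deviation $O(s_j\sqrt r/\tau)$. Also, $R-R_j$ has rank at most $k$ and bounded operator norm. Hence $\mathbb E\|Y_j-s_j\Theta\|=O_\eta(s_j/\sqrt\tau)$.

The map $Y\mapsto Y(I+Y)^{-1}$ is Lipschitz on positive semidefinite matrices. Using $\sum s_j=\tau$ and (D.1),
$$\frac1\tau\sum_j\mathsf X_jR\mathsf X_j^\top=\Theta q^{-1}+o_P(1),\qquad\frac1\tau\sum_js_j\mathsf X_jR\mathsf X_j^\top=I-q^{-1}+o_P(1).\tag{C.10}$$

**Step 4: Proof that $y^\top Ry\approx\sigma$.** Put $\theta=Ry$. The gradient of $y^\top Ry$ in $v_j$ is $2(S_\theta-b_\theta b_\theta^\top)v_j$. Its total squared norm is $O(K(|y|^2+|y|^4))$. Likewise, $\sigma$ is $\tau^{-1}$ times a sum of $r'$ terms $x^\top Rx$ with fixed $|x|\le1$, so its squared gradient is $O(K)$. By the Gaussian Poincaré inequality, both variances are $O(1/\tau)$. It remains to compare the means.

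Gaussian integration by parts gives $\mathbb E[y_aF]=\mathbb E[\partial_aF]$, where $\partial_a=(2\tau)^{-1}\sum_js_j\langle S_av_j,\nabla_{v_j}\rangle$. Thus
$$\mathbb E[y^\top Ry]=\mathbb E\sum_{a,c}R_{ac}\,\partial_ay_c+\mathbb E\sum_{a,c}(\partial_aR)_{ac}\,y_c.\tag{C.11}$$

Since $\sum s_j^2\sim2\tau$, the variable $\partial_ay_c=(2\tau)^{-1}\sum_js_j\langle S_av_j,S_cv_j\rangle$ has mean $(1+o(1))\langle S_a,S_c\rangle/\tau$. The sum of the variances over $a,c$ is $O(\|D_S\|^2/\tau^3)=O(\eta/\tau)$. As $\|R\|^2\le4r$, the first term of (C.11) is $\mathbb E\sigma+O(\sqrt\eta)+o(1)$.

Let $x_a$ be the $a$-th column of $R$, and let $\mathsf V$ have columns $v_j$. The second sum in (C.11) equals
$$-\frac1{2\tau}\sum_a\Big[\langle b_{x_a},S_a\mathsf V\operatorname{diag}(s)\mathsf V^\top b_\theta\rangle+\langle\mathsf V^\top b_{x_a},\operatorname{diag}(s)\mathsf V^\top S_ab_\theta\rangle\Big].$$
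By Cauchy–Schwarz in $a$, this is $O\big(\tau^{-1}\sqrt{rK}\,|y|\sqrt{N_1+N_2}\big)$, where
$$N_1=\|D_S^{1/2}\mathsf V\mathsf V^\top D_S^{1/2}\|_{\rm op},\qquad N_2=\Big\|\sum_aS_a\mathsf V\mathsf V^\top S_a\Big\|_{\rm op}.$$
For symmetric $X$, we have $\mathbb E\|X(\mathsf V\mathsf V^\top-I)X\|\lesssim\|X\|^2/\sqrt\tau$. Hence
$$\mathbb E[N_1+N_2]\lesssim\|D_S\|_{\rm op}+r/\sqrt\tau\lesssim\eta\tau+\sqrt\tau.$$
So the second term of (C.11) is $O(\sqrt\eta)+o(1)$.

**Step 5: Conclusion.** The function $-\|t\|^2+\operatorname{tr}[(I-t)(I-q^{-1})(I-t)]$ is concave. Its maximum is $\operatorname{tr}(q-I)$, attained at $t=I-q$. By (C.8)–(C.10) and Step 4,
$$W^\circ/\tau\approx\sigma+\operatorname{tr}(q-I).$$
Taking the trace of $R(\Lambda+\sum\mathsf X_j^\top\mathsf X_j)=I$ gives
$$r/\tau\approx\sigma+\operatorname{tr}\Theta+\operatorname{tr}(\Theta q^{-1}).$$
Subtracting, and using $\Theta=(q^2-I)/4$,
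$$\frac{r-W^\circ}\tau\approx\frac14\operatorname{tr}\big[(q-I)^3q^{-1}\big].$$
By (C.6) and $R\succeq(1+K)^{-1}I$, with probability tending to one $\|\Theta\|_{\rm op}$ exceeds a positive constant that does not depend on $\eta$. Since $q\succeq I$, the same is true of the right side. ∎

## Appendix D. Technical Results

We use two published facts, with $\gamma\sim\mathrm N(0,I_r)$.

**(F1)** (Matrix Khintchine inequality; Buchholz, 2001.) For symmetric matrices $X_a$ and integers $l\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum\gamma_aX_a\Big)^{2l}\le(2l-1)!!\,\operatorname{tr}\Big(\sum X_a^2\Big)^l.$$
In particular, $\mathbb E\|\sum\gamma_aX_a\|_{\rm op}^2\le\sqrt3\,\|\sum X_a^2\|$.

**(F2)** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986.) For a seminorm $\mathsf N$ on $\mathbb R^r$, the Euclidean unit ball has a $\lambda$-net in $\mathsf N$ of size at most $\exp(C(\mathbb E\mathsf N(\gamma))^2/\lambda^2)$. The constant $C$ is absolute.

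**Lemma 16.** *The quantities $\|\Omega\|_{\rm op}$, $\|\Omega'\|_{\rm op}$ and $\|\Omega-\Omega'\|$ are $O(1)$. For fixed $l\ge2$, any product of $l$ factors from $\{\Omega,\Omega'\}$ has trace $\binom{2l-2}{l-1}\tau+O(\sqrt\tau)$. The eigenvalues $s_j$ of $\Omega$ satisfy, locally uniformly in $x\ge0$,*
$$\frac1\tau\sum_j\frac{s_j}{1+s_jx}\to(1+4x)^{-1/2}.\tag{D.1}$$

*Proof.* View both matrices as step kernels on $(0,n]^2$. Let $\Omega^\circ$ be the kernel $1/(s\vee t)$ on $(m,n]^2$, extended by zero. The entries with $j\wedge k\le m$, and the diagonal entries, have squared sum $O(1)$. The other entries differ from $\Omega^\circ$ by $O((j\vee k)^{-4/3}+1/n)$. So both matrices are within $O(1)$ of $\Omega^\circ$ in Hilbert–Schmidt norm.

The substitution $s=e^u$ makes $\Omega^\circ$ unitarily equivalent to the kernel $e^{-|u-u'|/2}$ on an interval of length $\log(n/m)=\tau+O(1)$. The Fourier transform of this kernel is $(\omega^2+1/4)^{-1}\le4$.

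In the integral for $\operatorname{tr}(\Omega^\circ)^l$, extending all but one variable to the line costs $O(1)$, by exponential decay. The trace is therefore
$$\frac\tau{2\pi}\int(\omega^2+1/4)^{-l}\,d\omega+O(1)=\binom{2l-2}{l-1}\tau+O(1).$$
Replacing the factors one at a time costs $O(\sqrt\tau)$.

Finally, the probability measures $\tau^{-1}\sum s_j\delta_{s_j}$ have bounded support, and their moments converge to $\binom{2l}l$. So they converge to the arcsine law on $[0,4]$, which gives (D.1). ∎

The variable $e(X)$ is a centered weighted sum of independent $\chi_1^2$ variables, with weights $s_j\lambda_i(X)/\tau$. By Lemma 16 and Bernstein's inequality, there is $c_0>0$ with
$$\mathbb P(|e(X)|>x\|X\|)\le2\exp(-c_0\tau\min(x^2,x)).\tag{D.2}$$

**Lemma 17.** *Let $r\le C\tau$. Let $\theta\mapsto X_\theta\in\mathrm{Sym}_p$ be a homogeneous quadratic map on $\mathbb R^r$ with $\|X_\theta\|\le|\theta|^2$. Put $K^*=\sup_{|\theta|\le1}|e(X_\theta)|$.*

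*(i) For all $x$ above a constant, $\mathbb P(K^*>x)\le2e^{-c_0\tau x/4}$.*

*(ii) For each $\delta\in(0,1)$ there are $\lambda,\kappa>0$ with the following property. If $\{X_\theta:|\theta|\le1\}$ has a Frobenius $\lambda$-net of size at most $e^{\kappa\tau}$, then $\mathbb P(K^*>\delta)\to0$.*

*Proof.* The map $\theta\mapsto e(X_\theta)$ is a quadratic form. So $K^*$ is at most twice its maximal absolute value on a $1/4$-net of the sphere with at most $9^r$ points. Part (i) follows from (D.2).

For part (ii), write $X_\theta=X'+(X_\theta-X')$, with $X'$ in the $\lambda$-net and $\lambda\le\delta/4$. Then $\|X'\|\le2$, and (D.2) gives
$$\mathbb P(K^*>\delta)\le2e^{\kappa\tau-c_0\tau\delta^2/64}+2\cdot9^re^{-c_0\tau\delta/(4\lambda)}.$$
Both terms tend to zero when $\kappa$ and $\lambda$ are small enough. ∎
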